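# On Order-Independent Outlier Deletion with the Quartile and Tertile Boxplots

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlier identifier is often applied repeatedly: a flagged observation is deleted, the fences are recomputed, and so on until nothing is flagged. Because one outlier can swamp another observation, the cleaned sample may depend on the order of deletion. We ask when a boxplot can be *repaired*, that is, enlarged to an identifier that flags everything the boxplot flags and leaves the same nonempty sample under every order. For univariate data, with the ends of the box taken to be order statistics, we solve this problem for Tukey's quartile boxplot and for the tertile variant of Wang and Serfling (2015). The first can be repaired if and only if its fence multiplier is at least 1. The second can be repaired if and only if its multiplier is at least the golden ratio. With quantiles more central than the tertiles, no multiplier suffices. The impossibility results assume neither equivariance nor continuity, and the repairs are explicit. For symmetric unimodal densities, the repairs have the same limiting fences as the two boxplots. They raise the asymptotic masking breakdown points from 1/4 to 1/3 and from 1/3 to 1/2, at a cost in swamping breakdown.

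*AMS 2000 Subject Classification:* Primary 62G35 Secondary 62-07

*Key words and phrases:* Nonparametric; Outlier detection; Boxplot; Swamping; Iterated deletion; Breakdown point.

## 1 Introduction

A rule for cleaning data should determine which observations are kept. The boxplot of Tukey (1977), applied until no outliers remain, does not. Consider the sample

$$0,\ 1,\ 20,\ 21,\ 22,\ 23,\ 24,\ 25,\ 60. \tag{1}$$

Its quartiles are 20 and 24, and the usual fences flag 0, 1 and 60. An analyst who first deletes the most extreme value, 60, finds no further outliers and keeps 0 and 1. An analyst who deletes from the left keeps only $20,\dots,25$. The cause is *swamping* in its deletion sense: an observation is flagged only while another outlier is present (see Ben-Gal, 2005).

The quantitative theory of masking and swamping has centered on contamination. Hampel (1985) found breakdown points for means combined with rejection rules, and Davies and Gather (1993) studied the masking and swamping breakdown of identifiers. Serfling and Wang (2014) gave a general framework, applied by Wang and Serfling (2015, 2018) to univariate and multivariate data. The 2015 paper proposes a boxplot based on the tertiles, with multiplier 2.64, to raise the masking breakdown point (MBP) from 1/4 to 1/3. In other work, the multiplier is calibrated through error rates (Hoaglin, Iglewicz, and Tukey, 1986; Lin, Zhang, and Tong, 2025). Iterated rejection (Maples et al., 2018) and stability under subsampling (Berti-Équille, Loh, and Thirumuruganathan, 2019) have been examined mainly by simulation. We know of no earlier study of whether dependence on the order of deletion can be removed.

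Here we allow any modification of a boxplot that retains all of its flags. Whether some modification removes the dependence is governed by a sharp threshold for the multiplier. With quantiles defined as in Section 2.2, the threshold is 1 for the quartiles and

$$\varphi=(1+\sqrt5)/2\approx1.618$$

for the tertiles. Thus both Tukey's boxplot and the Wang–Serfling variant can be repaired. The variant is also the last case: for more central quantiles no repair exists. The same constant $\varphi$ is the best possible bound on how far a minority of the data can extend the fences of an order-independent identifier (Proposition 7).

Section 2 gives definitions and three lemmas. Section 3 constructs the repairs, establishes the thresholds, and treats the (Median, MAD) and centered rank identifiers briefly. Section 4 describes the repaired boxplots on regular and on contaminated data. All proofs of lemmas and propositions are in the Appendix.

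## 2 Background definitions and tools

### 2.1 Cleaning a sample

A *sample* $X$ is a nonempty finite multiset of real numbers. We write $X+x$ and $X-x$ for insertion and deletion of one observation, and $x^{[k]}$ for $k$ copies of $x$. An *identifier* assigns to each $X$ a set $\mathrm{out}(X)\subseteq\mathbb R$ of *flagged* points. Our only standing assumption is that the observation in a sample of size one is not flagged.

A *cleaning* of $X$ deletes one currently flagged observation at a time until none is flagged. Its result is nonempty. An identifier is *order-free* if, for each $X$, all cleanings have the same result, which is then denoted by $C(X)$. It is *persistent* if

$$\mathrm{out}(X)\subseteq \mathrm{out}(X-x)\quad\text{for every flagged observation }x\text{ of }X.$$

Persistence is the absence of swamping in the deletion sense.

A *repair* of an identifier $\mathrm{out}$ is an order-free identifier $\mathrm{out}'$ with $\mathrm{out}(X)\subseteq\mathrm{out}'(X)$ for all $X$.

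### 2.2 Boxplots and admissible intervals

Fix a level $0<\alpha<1/2$ and a multiplier $c\ge0$, and put

$$\kappa=\frac{\alpha}{1-2\alpha},\qquad f(s,t)=s+c(s-t).$$

The function $f$ is increasing in $s$ and nonincreasing in $t$. Intervals are closed and bounded, and may be single points. The *fences* of $W=[l,u]$ are

$$L_W=f(l,u),\qquad U_W=f(u,l).$$

For a sample of size $n$, let $j=\lceil\alpha n\rceil$. The *box* is $[X_{(j)},X_{(n+1-j)}]$, and the boxplot $B(\alpha,c)$ flags the points strictly outside its fences. The quartile boxplot has $\alpha=1/4$ and $\kappa=1/2$. The tertile boxplot has $\alpha=1/3$ and $\kappa=1$. The box is contained in an interval exactly when fewer than $\alpha n$ observations lie on each side of that interval.

Let $N^-(W)$, $N(W)$ and $N^+(W)$ count the observations below, in and above $W$. Call $W$ *admissible* if

$$\max\{N^-(W),N^+(W)\}<\kappa N(W). \tag{2}$$

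Any interval with fewer than $\alpha n$ observations on each side is admissible. In particular, the box is.

### 2.3 Three key lemmas

The first lemma is the classical diamond argument of Newman (1942), familiar also from the theory of antimatroids (Korte, Lovász, and Schrader, 1991).

**Lemma 1** *A persistent identifier is order-free. The result is still $C(X)$ if several flagged observations are deleted at a time.*

For negative results we use insertions as well as deletions. Given an identifier, call $X$ and $X-x$ *linked* if the observation $x$ is flagged in $X$. Write $X\approx Y$ if a finite chain of links, each traversed in either direction, joins $X$ to $Y$.

**Lemma 2** *If $X\approx Y$ for two samples with no value in common, then the identifier has no repair.*

The last lemma shows that every admissible interval acts as a box.

**Lemma 3** *Consider $B(\alpha,c)$. Let $X$ have size $n>1/\alpha$, and let $W$ be admissible for $X$.*

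*(i) If an observation $x$ lies outside $[L_W,U_W]$, then $X\approx X-x$.*

*(ii) Every persistent repair flags, at $X$, all points outside $[L_W,U_W]$.*

## 3 Results on the Order of Deletion

### 3.1 Dependence on the order

The behavior of sample (1) cannot be avoided by changing the level or the multiplier.

**Proposition 4** *No boxplot $B(\alpha,c)$ is order-free. There are arbitrarily large samples on which the results of two cleanings differ by a fraction $\alpha+o(1)$ of the observations.*

### 3.2 Construction of the repairs

Let $\alpha\le1/3$ and $c\ge1$. Put $\rho=\min\{\kappa/(1-\kappa),\,1/\kappa\}$, reading $1/0$ as $\infty$. For both the quartiles and the tertiles, $\rho=1$. Call an interval $V$ a *core* if

$$\max\{N^-(V),N^+(V)\}<\rho N(V).$$

Since $\kappa\le\rho$, every admissible interval is a core. A *pair* $(W,V)$ consists of an admissible $W$ and a core $V=[p,q]\subseteq W$. Its *zone* is

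$$Z(W,V)=\big[\max\{L_W,f(p,U_W)\},\ \min\{U_W,f(q,L_W)\}\big].$$

The term $f(p,U_W)$ anticipates outliers arriving at the upper fence and producing a box $[p,U_W]$. The term $f(q,L_W)$ is its mirror image.

The identifier $R(\alpha,c)$ flags every point that lies outside the zone of some pair. Only intervals with endpoints at observations need be examined. Scanning all sufficiently populated intervals is an idea shared with the shortest half (Rousseeuw, 1984).

**Proposition 5** *The identifier $R(\alpha,c)$ is a persistent repair of $B(\alpha,c)$ in each of the following cases:*

*(i) $\alpha\le1/4$ and $c\ge1$;*

*(ii) $\alpha\le3/11$ and $c\ge6/5$;*

*(iii) $\alpha\le1/3$ and $c\ge\varphi$.*

**Remarks.** (a) For $c\ge\varphi$ the zone is simply $[L_W,U_W]$, by (4) in the Appendix. Lemma 3(ii) then shows that $R(\alpha,c)$ is the smallest persistent repair on samples of size greater than $1/\alpha$.

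(b) Case (ii) accommodates other definitions of the quartiles. Suppose the box leaves at most $n/4+1$ observations on each side, as Tukey's hinges do. For $n\ge45$ it is admissible at level $3/11$. Hence the order-free identifier $R(3/11,1.5)$ flags everything that such a boxplot flags with multiplier 1.5, in all samples of size at least 45. □

**Example.** In sample (1), the interval $[20,25]$ is admissible for $\alpha=1/4$ whether or not 60 is present. Thus $R(1/4,1.5)$ deletes 0, 1 and 60 under every order. □

### 3.3 The sharp thresholds

The following is our main result.

**Proposition 6** *(i) The quartile boxplot $B(1/4,c)$ has a repair if and only if $c\ge1$.*

*(ii) The tertile boxplot $B(1/3,c)$ has a repair if and only if $c\ge\varphi$.*

*(iii) For $1/3<\alpha<1/2$, the boxplot $B(\alpha,c)$ has no repair for any $c$.*

**Remarks.** (a) The negative statements do not depend on small samples or on ties. The chains in the proof can be taken to pass only through arbitrarily large samples. Each chain involves finitely many strict inequalities, so it survives a small perturbation that makes all its observations distinct.

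(b) The two ends of each chain lie in disjoint intervals. The proof of Lemma 2 therefore shows that, below the threshold, not even the mean or the median of the cleaned sample can be made independent of the order.

(c) The golden ratio arises as follows. Take two large, equal clusters at 0 and 1. A few removable points at distance $t$ to the right of 1 give $[1,1+t]$ a majority. This makes points more than $ct-1$ to the left of 0 removable, and these can tip the majority the other way. Starting from $t=c$, the map $t\mapsto ct-1$ reaches negative values exactly when $c^2-1<c$. □

The constant $\varphi$ does not depend on a definition of quantiles, as the next result shows.

**Proposition 7** *Consider the requirement that all points outside $[L_W,U_W]$ be flagged whenever the interval $W$ contains more than half of the sample. An order-free identifier meeting this requirement exists if and only if $c\ge\varphi$.*

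The requirement is a quantitative form of MBP $\ge1/2$. It says that no minority can mask a point whose distance from the span of the majority exceeds $c$ times the length of that span.

### 3.4 Scaled deviation and centered rank identifiers

The (Median, MAD) identifier flags $y$ if $|y-\mathrm{Med}|>\beta\,\mathrm{MAD}$. We take MAD to be the $(\lfloor n/2\rfloor+1)$th smallest absolute deviation, without a normalizing constant. The centered rank identifier flags $y$ if $|2\hat F_n(y)-1|>\lambda$, for $n\ge2$.

**Proposition 8** *(i) The (Median, MAD) identifier is not order-free for any $\beta\ge1$. It has a persistent repair for every $\beta\ge3$.*

*(ii) The centered rank identifier has no repair for any $0\le\lambda<1$.*

At the normal distribution, $\beta=3$ corresponds to about 2.02 standard deviations, so (i) covers the customary cutoffs of 2.5 and 3 standard deviations.

### 3.5 Summary of results

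| Identifier | A repair exists |
|---|---|
| Quartile boxplot | if and only if $c\ge1$ |
| Tertile boxplot | if and only if $c\ge\varphi$ |
| Boxplot with $\alpha>1/3$ | never |
| (Median, MAD) | if $\beta\ge3$ |
| Centered rank | never |

We have not determined the exact thresholds for other levels $\alpha<1/3$, for interpolated quantiles, or for (Median, MAD).

The restriction to univariate data matters. Suppose that a bivariate observation is flagged when $B(\alpha,c)$ flags either coordinate. Start with many copies of $(0,1)$ and insert points $(z_1,0),(z_2,0),\dots$, with $z_i$ growing so fast that each is flagged on arrival. Eventually the box for the second coordinate is $\{0\}$, and all the original points can be deleted. By the argument of Lemma 2, this procedure has no repair for any $\alpha$ and $c$.

## 4 Robustness Features of the Repaired Boxplots

In this section either $\alpha=1/4$ and $c\ge1$, or $\alpha=1/3$ and $c\ge\varphi$. The fences of $R(\alpha,c)$ are the endpoints of its interval of unflagged points.

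### 4.1 Behavior on regular data

A repair would be of little use if it discarded much of a regular sample. Let $F$ have a density that is symmetric about 0 and nonincreasing on $(0,\infty)$. For $0\le\delta<1/2$, put

$$\tau(\delta)=(1+2c)F^{-1}\big(1-\alpha-(1-2\alpha)\delta\big)-(2+3c)F^{-1}\Big(\frac{1+\delta}2\Big).$$

**Proposition 9** *For independent observations from $F$, the following hold almost surely.*

*(i) The fences of $B(\alpha,c)$ and those of $R(\alpha,c)$ both converge to $\pm\tau(0)$.*

*(ii) Let $t>0$ satisfy $\delta=2(1-F(t))<1/2$ and $t<\tau(\delta)$. Then, for all large $n$, cleaning with $R(\alpha,c)$ keeps every observation in $[-t,t]$.*

*Illustration.* Let $F=N(0,1)$, $\alpha=1/4$ and $c=1.5$. The repaired fences tend to Tukey's $\pm2.70$. For $t=2.5$ we have $\delta\approx0.0124$ and $\tau(\delta)\approx2.52$. Thus even complete cleaning keeps at least 98.7% of a large normal sample.

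### 4.2 Masking and swamping breakdown

The Type A MBP of Serfling and Wang (2014) is here the smallest fraction of replaced observations that can leave arbitrarily distant points unflagged.

**Proposition 10** *At every sample of size $n$, the identifier $R(\alpha,c)$ has*

$$\mathrm{MBP}^{(A)}=\frac1n\Big\lceil\frac{\alpha n}{1-\alpha}\Big\rceil .$$

*Interpretation.* In the limit, the repaired quartile boxplot has MBP $=1/3$, the value for which the tertile variant was designed. The repaired tertile boxplot has MBP $=1/2$.

There is a price. If a fraction greater than $1-\alpha/(1-\alpha)$ of the data is placed at one distant point, then that point is an admissible interval and everything else is flagged. The critical fractions are 2/3 and 1/2, against the 3/4 and 2/3 found by Wang and Serfling (2015) for distant replacements in the original boxplots. By Lemma 3(ii), every persistent repair pays this price.

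## Appendix

**Proof of Lemma 1.** Use induction on the sample size. Suppose that two cleanings of $X$ begin by deleting different observations $x$ and $y$. By persistence, $y$ is flagged in $X-x$ and $x$ is flagged in $X-y$. The induction hypothesis gives
$$C(X-x)=C(X-x-y)=C(X-y).$$
Persistence also allows a batch of flagged observations to be deleted one at a time. □

**Proof of Lemma 2.** Suppose that a repair exists, with result $C$. If the original identifier flags $x$ in $X$, then so does the repair, and hence $C(X)=C(X-x)$. Thus $X\approx Y$ implies $C(X)=C(Y)$. This is a nonempty subsample of both $X$ and $Y$. □

**Proof of Lemma 3.** By reflection, assume $a=N^-(W)\ge b=N^+(W)$. Insert points $z_1,\dots,z_{a-b}$ above $W$, each exceeding the maximum of the current sample by more than $c$ times its range. Call the final sample $X^+$.

In a sample of size greater than $1/\alpha$ we have $j\ge2$, so the box lies within the span of the observations other than the largest. Hence $z_i$ is flagged in $X+z_1+\dots+z_i$. It is also flagged in $X-x+z_1+\dots+z_i$, for any observation $x$ of $X$.

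The sample $X^+$ has size $N(W)+2a$, with $a$ observations on each side of $W$. Condition (2) says that $a<\alpha(N(W)+2a)$. So the box of $X^+$ lies in $W$, and every point outside $[L_W,U_W]$ is flagged in $X^+$.

For (i), we obtain $X\approx X^+\approx X^+-x\approx X-x$. For (ii), delete the $z_i$ from $X^+$ in reverse order and apply persistence. □

**Proof of Proposition 4.** There are infinitely many $n$ with $\alpha(n+1)>j=\lceil\alpha n\rceil$. Take a large one, and put $Y=0^{[j]}+1^{[n-j]}$ and $X=Y+2$. The box of $X$ is $\{1\}$, so the 2 and all the zeros are flagged. Deleting the 2 gives $Y$, whose box is $[0,1]$, and this cleaning stops.

Suppose instead that a zero is deleted first. Since $j-1<\alpha(n-1)$, we have $i<\alpha(n-j+i)$ for all $0\le i\le j-1$. The box therefore remains $\{1\}$, and the result is $1^{[n-j]}$. □

**Proof of Proposition 5.** We begin with three facts.

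First, every admissible interval $W$ meets every core $V$. If they were disjoint, we would have

$$N(V)<\kappa N(W)<\kappa\rho N(V)\le N(V). \tag{3}$$

When $\alpha\le1/4$ we have $\rho\le1$, and the same argument shows that any two cores meet.

Second, for a pair with $W=[l,u]$ and $V=[p,q]$,

$$f(p,U_W)\le u-c^2(u-l),\qquad f(q,L_W)\ge l+c^2(u-l). \tag{4}$$

As $c\ge1$, the zone contains $W$. In particular, the observation in a sample of size one is not flagged.

Third, a pair $(W,V)$ remains a pair when an observation outside $W$ is deleted.

Taking $W=V$ to be the box shows that $R(\alpha,c)$ flags everything that $B(\alpha,c)$ flags. By Lemma 1, it remains to prove persistence.

Let an observation $x$ lie outside $Z(W_0,V_0)$, and let a point $y$ lie outside $Z(W_1,V_1)$. Write $W_i=[l_i,u_i]$ and $V_i=[p_i,q_i]$, and let $L_i,U_i$ be the fences of $W_i$. We must show that $y$ is flagged in $X-x$. This is immediate if $x\notin W_1$, so assume $x\in W_1$. Since $x\notin W_0$, it suffices to find a pair $(W_0,V)$ for $X$ whose zone excludes $y$.

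By reflection, assume that $x$ is above $Z(W_0,V_0)$. If $y$ is above $Z(W_1,V_1)$, then $y>u_1\ge x$, and $V=V_0$ serves. Assume then that $y$ is below $Z(W_1,V_1)$.

Translate so that $W_0=[0,w]$. Then $L_0=-cw$ and $U_0=(1+c)w$, and we are done whenever $y<-cw$. By (3),

$$l_1\le q_0\le w,\qquad p_1\le w .$$

Either $x>(1+c)w$ or $x>f(q_0,L_0)=(1+c)q_0+c^2w$. Either $y<L_1$ or $y<f(p_1,U_1)$. We treat the four combinations, using $u_1\ge x$ throughout.

*Case 1: $x>(1+c)w$ and $y<f(p_1,U_1)$.* Here $U_1\ge f(x,w)\ge(1+c+c^2)w$. Therefore

$$y<(1-c^2-c^3)w\le-cw,$$

because $c^3+c^2-c-1=(c-1)(c+1)^2\ge0$.

*Case 2: $x>(1+c)q_0+c^2w$ and $y<L_1$.* Since $q_0\ge0$,

$$y<f(q_0,x)\le(1-c^2)q_0-c^3w\le-cw .$$

*Case 3: $x>(1+c)q_0+c^2w$ and $y<f(p_1,U_1)$.* If $\alpha\le1/4$, the two cores meet, so $p_1\le q_0$. As $U_1\ge x$, the bound of Case 2 applies. Otherwise $c\ge6/5$. Then $U_1\ge f(x,q_0)\ge(1+c)c^2w$, and

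$$y<(1+c)(1-c^3)w\le-cw .$$

The last inequality holds because $c^3-1-c/(1+c)$ is positive at $c=6/5$ and increasing thereafter.

*Case 4: $x>(1+c)w$ and $y<L_1$.* Here $y<f(l_1,U_0)$. If $c\ge\varphi$, then

$$y<f(w,U_0)=(1-c^2)w\le-cw .$$

Otherwise $\alpha\le3/11$, so that $\kappa\le3/5$ and $\rho=\kappa/(1-\kappa)$. Put $V=W_0\cap W_1=[p,w]$, where $p=\max\{0,l_1\}$. Since $y<f(p,U_0)$, it suffices to show that $V$ is a core.

If $l_1\le0$, then $V=W_0$ is a core. If $l_1>0$, put
$$a=N^-(V)=N^-(W_1),\qquad b=N^+(V)=N^+(W_0),\qquad v=N(V).$$
Admissibility of $W_1$ and $W_0$ gives $a<\kappa(v+b)$ and $b<\kappa(v+a)$. Thus $M=\max\{a,b\}$ satisfies $M<\kappa(v+M)$, which is $M<\rho v$. □

**Proof of Proposition 6.** Sufficiency is contained in Proposition 5. For necessity we construct the chains required by Lemma 2. Throughout, $k$ is a large integer.

For (iii) we have $\kappa>1$. In $0^{[k]}+1^{[k]}$ the interval $\{0\}$ is admissible, and it remains so while the ones are deleted. The same holds with 0 and 1 interchanged. Lemma 3 gives $0^{[k]}\approx1^{[k]}$.

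For (i) let $r=2$, and for (ii) let $r=1$, so that $\kappa=1/r$. Let $A_k$ consist of $k$ copies of each of $0,\dots,r$. Say that a real number $t$ has *property P* if, for every finite multiset $E$ and every $y$ with $y<-t$ or $y>r+t$,

$$A_k+E+y\approx A_k+E\quad\text{for all sufficiently large }k .$$

The interval $[0,r]$ is admissible in $A_k+E+y$ for large $k$. By Lemma 3, $t_0=cr$ has property P.

We claim that if $t\ge0$ has property P, then so does

$$t'=c(r-1+t)-1. \tag{5}$$

Fix $E$ and $y$. By symmetry about $r/2$, we may assume $y<-t'$. Choose $z>r+t$ so close to $r+t$ that $y<1-c(z-1)$, and let $M=2|E|+3$.

In $A_k+E+y+z^{[M]}$, the interval $W=[1,z]$ contains at least $rk+M$ observations. At most $k+|E|+1$ observations lie outside it. Hence $W$ is admissible, and $y<L_W$. For large $k$ it follows that

$$A_k+E+y\ \approx\ A_k+E+y+z^{[M]}\ \approx\ A_k+E+z^{[M]}\ \approx\ A_k+E .$$

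The middle step is Lemma 3. Each outer step consists of $M$ applications of property P for $t$. This proves the claim.

Now iterate (5) from $t_0$ for as long as the values are nonnegative. If $r=2$ and $c<1$, then $1+t'=c(1+t)$, so a negative value is reached. If $r=1$ and $c<\varphi$, then for $0\le t\le c$,

$$t-t'=1-(c-1)t\ge\min\{1,\,1+c-c^2\}>0,$$

and again a negative value is reached. In both cases some $t<0$ has property P. Taking $E$ empty, and $y=0$ and $y=r$ in turn, we obtain

$$A_k+0\ \approx\ A_k\ \approx\ A_k+r. \tag{6}$$

Let $r=1$. The interval $\{0\}$ is admissible in $A_k+0$, and $\{1\}$ is admissible in $A_k+1$. Repeated use of Lemma 3 turns (6) into $0^{[k+1]}\approx1^{[k+1]}$. This proves (ii).

Let $r=2$. Since $c<1$, a point at distance 1 from an interval of length 1 lies outside its fences. Using the admissible intervals $[0,1]$ in $A_k+0$ and $[1,2]$ in $A_k+2$, we turn (6) into

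$$0^{[k+1]}+1^{[k]}\ \approx\ 1^{[k]}+2^{[k+1]} .$$

In $1^{[k]}+2^{[k+1]}+3^{[k]}$, both $[1,2]$ and $[2,3]$ are admissible, so either all the threes or all the ones may be removed. Therefore

$$0^{[k+1]}+1^{[k]}\ \approx\ 2^{[k+1]}+3^{[k]},$$

which proves (i). □

**Proof of Proposition 7.** An interval containing a majority is admissible for $\alpha=1/3$. So for $c\ge\varphi$ the identifier $R(1/3,c)$ meets the requirement.

For $c<\varphi$, suppose that an order-free identifier meets it, and use the links of that identifier. In the preceding proof with $r=1$, Lemma 3 is applied only to $[0,1]$, to $[1,z]$ and its mirror image, and to $\{0\}$ and $\{1\}$. Each contains more than half of the sample in which it is used. Every such step is therefore a link, and again $0^{[k+1]}\approx1^{[k+1]}$. This contradicts Lemma 2, since an order-free identifier is its own repair. □

**Proof of Proposition 8.** (i) The sample $Y=(-2\beta,-2\beta,0,0,1,2,2)$ has Med $=0$ and MAD $=2$, so none of its observations is flagged. With one copy of $3\beta$ added, (Med, MAD) is $(1/2,3/2)$. With two copies it is $(1,1)$. From the largest of these samples, one cleaning deletes both copies and ends at $Y$. Another begins by deleting $-2\beta$.

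Now let $\beta\ge3$. Call $J=[m-d,m+d]$ *balanced* if $N(J)$ exceeds both the number of observations below $m$ and the number above $m$. Flag $y$ if $|y-m|>\beta d$ for some balanced $J$. The interval $\mathrm{Med}\pm\mathrm{MAD}$ is balanced, so all original flags are retained. A lone observation is not flagged. Deleting an observation outside a balanced interval leaves it balanced.

Let $J_0$ flag the observation $x$, and let $J_1$ flag $y$. For persistence, only the case $x\in J_1$ needs attention. We may take $m_0=0$ and $x>\beta d_0$, so that $m_1+d_1>\beta d_0$. It suffices to show that $m_1-\beta d_1\le-\beta d_0$, for then $J_0$ flags $y$.

If $m_1\le d_0$, then

$$m_1-\beta d_1\le(1+\beta-\beta^2)d_0\le-\beta d_0 .$$

If $m_1>d_0$, then $J_0$ lies below $m_1$, so $N(J_1)>N(J_0)$. As $J_0$ is balanced, $J_1$ cannot lie wholly above 0. Thus $d_1\ge m_1$, and

$$m_1-\beta d_1\le-2d_1\le-(m_1+d_1)<-\beta d_0 .$$

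(ii) In every sufficiently large sample of distinct values, both extremes are flagged. For large $k$, this gives
$$\{1,\dots,k\}\approx\{1,\dots,2k\}\approx\{k+1,\dots,2k\}.$$
Apply Lemma 2. □

**Proof of Proposition 9.** Almost surely, $\varepsilon_n=\sup|\hat F_n-F|\to0$. Let $\delta_n\to\delta<1/2$ with $\tau(\delta)>0$, and for large $n$ put

$$m_n=F^{-1}\Big(\frac{1+\delta_n}2+\varepsilon_n\Big),\qquad \alpha_n=\alpha+(1-2\alpha)\delta_n+\varepsilon_n .$$

Let $Y$ be any subsample obtained by deleting $d\le\delta_nn$ observations. Let $(W,V)$ be a pair for $Y$, with $W=[l,u]$ and $V=[p,q]$.

Since $\rho=1$, fewer than half of the points of $Y$ lie on either side of $V$. Hence fewer than $(n+d)/2$ of the original observations do, which gives $p\le m_n$ and $q\ge-m_n$. The interval $W'=[l',u']=[l-m_n,u+m_n]$ therefore contains 0, and it is admissible for $Y$.

Condition (2) for $W'$ is equivalent to

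$$\theta N^-(W')+(1-\theta)N^+(W')<\alpha(n-d)$$

for $\theta=\alpha$ and $\theta=1-\alpha$. The inequality then holds also for the intermediate value $\theta=c/(1+2c)\in[1/3,1/2)$. Restoring the deleted observations adds at most $(1-\alpha)d$ to the left side. With $S=1-F$, we get

$$\theta S(-l')+(1-\theta)S(u')\le\alpha_n .$$

The function $S$ is convex on $[0,\infty)$, and $-\theta l'+(1-\theta)u'=U_W/(1+2c)+m_n$. Consequently

$$U_W\ge\sigma_n:=(1+2c)\{F^{-1}(1-\alpha_n)-m_n\}.$$

By symmetry, $L_W\le-\sigma_n$. For large $n$ we have $\sigma_n>0$, and so $f(q,L_W)\ge\sigma_n-(1+c)m_n=:\tau_n$. The lower end is treated in the same way. Thus every zone of every such $Y$ contains $[-\tau_n,\tau_n]$, and $\tau_n\to\tau(\delta)$.

For (i), take $\delta_n=0$. The repaired fences lie within those of the boxplot, which tend to $\pm\tau(0)$ by consistency of sample quantiles. The bound just proved gives the same limit for the repaired fences.

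For (ii), let $\delta_n$ be the fraction of observations outside $[-t,t]$, and take $n$ so large that $\tau_n>t$. As long as only observations outside $[-t,t]$ have been deleted, none inside is flagged. Induction along a cleaning completes the proof. □

**Proof of Proposition 10.** The condition $k<\alpha n/(1-\alpha)$ is equivalent to $k<\kappa(n-k)$. If it holds, the span $W$ of the original sample is admissible after any $k$ replacements. All unflagged points then lie in the fixed interval $[L_W,U_W]$.

If it fails, move $k$ observations to a point $z$ above the data. An interval wholly below $z$ has $N^+\ge k\ge\kappa(n-k)\ge\kappa N$, and an interval wholly above $z$ contains no observation. So every admissible interval contains $z$, and hence so does every zone. Thus $z$ is unflagged, however large it is. □

## References

Ben-Gal, I. (2005). Outlier detection. In *Data Mining and Knowledge Discovery Handbook*, 131–146. Springer.

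Berti-Équille, L., Loh, J. M., and Thirumuruganathan, S. (2019). Are outlier detection methods resilient to sampling? arXiv:1907.13276.

Davies, L. and Gather, U. (1993). The identification of multiple outliers. *Journal of the American Statistical Association* **88**, 782–792.

Hampel, F. R. (1985). The breakdown points of the mean combined with some rejection rules. *Technometrics* **27**, 95–107.

Hoaglin, D. C., Iglewicz, B., and Tukey, J. W. (1986). Performance of some resistant rules for outlier labeling. *Journal of the American Statistical Association* **81**, 991–999.

Korte, B., Lovász, L., and Schrader, R. (1991). *Greedoids*. Springer.

Lin, H., Zhang, R., and Tong, T. (2025). When Tukey meets Chauvenet: a new boxplot criterion for outlier detection. arXiv:2506.06491.

Maples, M. P., et al. (2018). Robust Chauvenet outlier rejection. arXiv:1807.05276.

Newman, M. H. A. (1942). On theories with a combinatorial definition of "equivalence". *Annals of Mathematics* **43**, 223–243.

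Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* **79**, 871–880.

Serfling, R. and Wang, S. (2014). General foundations for studying masking and swamping robustness of outlier identifiers. *Statistical Methodology* **20**, 79–90.

Tukey, J. W. (1977). *Exploratory Data Analysis*. Addison-Wesley.

Wang, S. and Serfling, R. (2015). On masking and swamping robustness of leading nonparametric outlier identifiers for univariate data. *Journal of Statistical Planning and Inference* **162**, 62–74.

Wang, S. and Serfling, R. (2018). On masking and swamping robustness of leading nonparametric outlier identifiers for multivariate data. *Journal of Multivariate Analysis* **166**, 32–49.
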